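\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bd}[1]{\overline{\Vert #1\Vert}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{A short stability proof for model-based reinforcement
learning with state-following kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper a short proof is given of the ultimate boundedness
theorem of Kamalapurkar, Rosenfeld, and Dixon for actor-critic control
of a known control-affine system with state-following (StaF) kernels.
Along any solution, the two update laws can be written as a linear
system in which the nonlinear actor-critic coupling is skew-symmetric.
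One energy inequality for this system replaces the usual expansion of
the Lyapunov derivative. Under the original excitation and gain
conditions, with suprema that include the extrapolation points, every
solution starting in a specified ball exists for all time and reaches
an explicit ultimate bound. For solutions that remain in the compact
domain of the kernels, the same inequality bounds the weights from any
initial condition, under the excitation condition and a single weaker
gain condition.
\end{abstract}

\section{Introduction}

Actor-critic methods approximate an optimal controller while that
controller is running. The critic tunes a value function to reduce the
Bellman error (BE), and the actor tunes a policy to follow the critic
\cite{VL}. When a model is available, the BE can also be evaluated at
points that the system does not visit \cite{KWD}. Kamalapurkar,
Rosenfeld, and Dixon \cite{KRD} combined such extrapolation with
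state-following (StaF) kernels, whose centers move with the state
\cite{RKD}. Their main result \cite[Theorem 3]{KRD} asserts that, under
an excitation condition and three gain conditions, the state and the
weight estimation errors are ultimately bounded.

The analyses in \cite{KWD,KRD}, and in later work such as
\cite{SHK,SOQVK}, follow a common pattern. The BE is first rewritten in
terms of the weight estimation errors. It is then substituted, with
the update laws, into the derivative of a Lyapunov function. The
resulting expression contains cubic terms in the errors, which must be
multiplied out and cancelled before the remaining terms are estimated.
This computation is the bulk of the proof, and most of it is left to
the reader in \cite{KRD}.

This paper gives a proof that avoids the expansion. The key observation
is that the cancellation is already present in the update laws, before
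any ideal weights are introduced. If their coefficients are regarded as
functions of time, the laws are linear in the weights, and the
troublesome terms form the skew-symmetric matrix
$\left[\begin{smallmatrix}0&M\\-M^{T}&0\end{smallmatrix}\right]$.
Hence, a short energy inequality holds for every signal substituted
into these linear equations.

Applied to the weight estimation errors, the inequality gives
Theorem~\ref{thm:main}: under the conditions of \cite{KRD}, a solution
that starts in a specified ball exists for all time and obeys an
explicit ultimate bound. This is the full conclusion of the Lyapunov
argument in \cite{KRD}, with the same constants.
Remark~\ref{rem:reading} records the conventions left implicit there
and corrects a misprint in the bound. Applied to the weights
themselves, the inequality gives Theorem~\ref{thm:weights}, which
allows any initial condition and a weaker gain condition, provided the
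state remains in the domain of the kernels.

The ingredients have clear precedents. The Lyapunov function is that of
\cite{KRD}, and the actor term responsible for the cancellation comes
from \cite{VL,KWD}. Evaluating coefficients along the solution and
exploiting skew-symmetry is a device from adaptive robot control
\cite{SL}. Shifted energies for systems with energy-preserving
quadratic terms are classical in fluid dynamics \cite{Lorenz,SN}. The
contribution is the recognition of this structure in the update laws
and the proof that results from it.

\section{StaF Kernel Functions}

Let $\chi\subset\mathbb{R}^{n}$ be compact, and let $k$ be a strictly
positive definite kernel with reproducing kernel Hilbert space $H$. The
kernel is continuously differentiable near $\chi\times\chi$. As usual
for kernels, this includes the mixed derivatives
$\partial^{2}k(\xi,z)/\partial\xi_{j}\partial z_{j}$, so that every
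member of $H$ is $C^{1}$ \cite[Corollary 4.36]{SC}. The centers
$c_{1}(x),\dots,c_{L}(x)\in\chi$ are distinct, are $C^{1}$ in $x$, and
lie in the closed ball $B_{r}(x)$. The basis is
\[
\sigma(\xi,c(x))\triangleq
[k(\xi,c_{1}(x)),\dots,k(\xi,c_{L}(x))]^{T}.
\]
Throughout, $\nabla$ acts on the first argument only.

The ideal weights $W(x)$ are the coefficients of the orthogonal
projection of a function $\overline{V}^{*}\in H$ onto this basis, in
the restriction of $H$ to $B_{r}(x)$. By the reproducing property, the
normal equations are (cf.\ \cite{RKD})
\[
\sum_{l=1}^{L}k(c_{j}(x),c_{l}(x))W_{l}(x)=\overline{V}^{*}(c_{j}(x)),
\quad j=1,\dots,L.
\]
Their matrix is invertible, so $W$ is $C^{1}$ by Cramer's rule. No
other property of $W$ is used below.

\section{Online Approximate Optimal Control}

\subsection{Problem Formulation}

The plant is $\dot{x}=f(x)+g(x)u$, with $f$ and $g$ known and locally
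Lipschitz and $f(0)=0$. The cost is
$\int_{0}^{\infty}(Q(x)+u^{T}Ru)\,dt$, where $Q$ is continuous and
positive definite and $R=R^{T}>0$. Let $G\triangleq gR^{-1}g^{T}$. As
in \cite{KRD}, the optimal value function $V^{*}$ is taken to be a
positive definite $C^{1}$ solution of the Hamilton-Jacobi-Bellman (HJB)
equation
\begin{equation}
\nabla V^{*}f+Q=\tfrac{1}{4}\nabla V^{*}G\nabla V^{*T}.
\label{eq:HJB}
\end{equation}

\subsection{Controller and Update Laws}

The BE is evaluated at the current state $x_{0}\triangleq x$ and at $N$
extrapolation points $x_{i}(x,t)\in B_{r}(x)\cap\chi$. The functions
$x_{i}$ are continuous, apart from right-continuous jumps at a locally
finite set of times. At those times a dot denotes the right derivative.

Let $\hat{W}_{c},\hat{W}_{a}\in\mathbb{R}^{L}$ be the critic and actor
weights, and let
$\eta_{c1},\eta_{c2},\eta_{a1},\eta_{a2},\beta,\nu$ be positive gains.
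For $i=0,\dots,N$, define
\begin{gather*}
\nabla\sigma_{i}\triangleq\nabla\sigma(x_{i},c(x)),\qquad
G_{\sigma i}\triangleq\nabla\sigma_{i}G(x_{i})\nabla\sigma_{i}^{T},\\
\omega_{i}\triangleq\nabla\sigma_{i}f(x_{i})
 -\tfrac{1}{2}G_{\sigma i}\hat{W}_{a},\\
\rho_{i}\triangleq\sqrt{1+\nu\omega_{i}^{T}\omega_{i}},\qquad
\psi_{i}\triangleq\omega_{i}/\rho_{i}.
\end{gather*}
The BE at $x_{i}$ is
\[
\delta_{i}=\omega_{i}^{T}\hat{W}_{c}
+\tfrac{1}{4}\hat{W}_{a}^{T}G_{\sigma i}\hat{W}_{a}+Q(x_{i}).
\]
Set $\mu_{0}\triangleq\eta_{c1}$, $\mu_{i}\triangleq\eta_{c2}/N$ for
$i\geq1$, $\eta_{c}\triangleq\eta_{c1}+\eta_{c2}$, and
$\eta_{a}\triangleq\eta_{a1}+\eta_{a2}$. Sums without limits run over
$i=0,\dots,N$. In this notation, the controller and the update laws
\cite[(12), (14)--(16)]{KRD} are
\begin{align}
u&=-\tfrac{1}{2}R^{-1}g^{T}\nabla\sigma_{0}^{T}\hat{W}_{a},
 \label{eq:u}\\
\dot{\hat{W}}_{c}&=-\Gamma\sum\mu_{i}\psi_{i}\delta_{i},
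 \label{eq:critic}\\
\dot{\hat{W}}_{a}&=-\eta_{a}\hat{W}_{a}+\eta_{a1}\hat{W}_{c}
 +\tfrac{1}{4}\sum\mu_{i}G_{\sigma i}\hat{W}_{a}\psi_{i}^{T}\hat{W}_{c},
 \label{eq:actor}\\
\dot{\Gamma}&=\beta\Gamma-\Gamma\Psi\Gamma,\qquad
 \Psi\triangleq\sum\mu_{i}\psi_{i}\psi_{i}^{T},
 \label{eq:Gamma}
\end{align}
with $\Gamma(0)=\Gamma_{0}=\Gamma_{0}^{T}>0$. Since
$\Vert\psi_{i}\Vert\leq1/\sqrt{\nu}$,
\begin{equation}
\sum\mu_{i}\Vert\psi_{i}\Vert\leq\gamma\triangleq
\frac{\eta_{c}}{\sqrt{\nu}},\qquad
0\leq\Psi\leq\frac{\eta_{c}}{\nu}I_{L}.
\label{eq:norm}
\end{equation}

\section{Stability Analysis}

Fix a closed-loop solution starting at time $0$, and let $\cI$ be the
maximal interval on which it exists with $x\in\chi$. The excitation
condition of \cite{KRD} is needed only on $\cI$.

\begin{assumption}
\label{ass:PE}
For some $T>0$ and some
$\underline{c}_{1},\underline{c}_{2},\underline{c}_{3}\geq0$, not all
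zero, the matrix
$\Psi_{e}\triangleq\frac{1}{N}\sum_{i=1}^{N}\psi_{i}\psi_{i}^{T}$
satisfies $\Psi_{e}\geq\underline{c}_{2}I_{L}$ on $\cI$, and
\[
\int_{J}\psi_{0}\psi_{0}^{T}\,d\tau\geq\underline{c}_{1}I_{L},\qquad
\int_{J}\Psi_{e}\,d\tau\geq\underline{c}_{3}I_{L}
\]
for every interval $J\subset\cI$ of length $T$.
\end{assumption}

The first lemma is the standard bound on a least-squares gain
(cf.\ \cite[Corollary 4.3.2]{IS} and \cite[Lemma 1]{KRD}). The usual
argument is included.

\begin{lem}
\label{lem:Gamma}
Under Assumption~\ref{ass:PE},
$\underline{\Gamma}I_{L}\leq\Gamma\leq\overline{\Gamma}I_{L}$ on $\cI$,
where
\begin{align*}
1/\underline{\Gamma}&\triangleq
 \lambda_{\max}\{\Gamma_{0}^{-1}\}+\eta_{c}/(\beta\nu),\\
1/\overline{\Gamma}&\triangleq
 e^{-\beta T}\min\{\lambda_{\min}\{\Gamma_{0}^{-1}\},\,\alpha\},
\end{align*}
and $\alpha\triangleq\eta_{c1}\underline{c}_{1}
+\eta_{c2}\max\{\underline{c}_{2}T,\underline{c}_{3}\}>0$.
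\end{lem}
\begin{IEEEproof}
The matrix
\[
P(t)\triangleq e^{-\beta t}\Gamma_{0}^{-1}
+\int_{0}^{t}e^{-\beta(t-\tau)}\Psi(\tau)\,d\tau
\]
is positive definite and satisfies $\dot{P}=\Psi-\beta P$. Its inverse
solves \eqref{eq:Gamma}, so $P=\Gamma^{-1}$ by uniqueness. The upper
bound on $P$ follows from \eqref{eq:norm}. For the lower bound, keep
only the first term if $t<T$, and only the integral over $[t-T,t]$ if
$t\geq T$.
\end{IEEEproof}

\subsection{The Update Laws as a Linear System}

Along the fixed solution, the matrices
\[
S\triangleq\sum\mu_{i}\psi_{i}\omega_{i}^{T},\qquad
M\triangleq\tfrac{1}{4}\sum\mu_{i}\psi_{i}\hat{W}_{a}^{T}G_{\sigma i}
\]
are functions of time. They define linear operators on continuous,
piecewise $C^{1}$ signals $y=(y_{c},y_{a}):\cI\to\mathbb{R}^{2L}$ by
\begin{align*}
\cL_{c}y&\triangleq\Gamma^{-1}\dot{y}_{c}+Sy_{c}+My_{a},\\
\cL_{a}y&\triangleq\dot{y}_{a}+\eta_{a}y_{a}-\eta_{a1}y_{c}-M^{T}y_{c}.
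\end{align*}
Since each $G_{\sigma i}$ is symmetric, \eqref{eq:critic} and
\eqref{eq:actor} state that
$\hat{W}\triangleq(\hat{W}_{c},\hat{W}_{a})$ satisfies
\begin{equation}
\cL_{c}\hat{W}=-\sum\mu_{i}\psi_{i}Q(x_{i}),\qquad\cL_{a}\hat{W}=0.
\label{eq:linear}
\end{equation}
Define the energy $E$ and the constant $\kappa>0$ by
\[
E(y)\triangleq\tfrac{1}{2}y_{c}^{T}\Gamma^{-1}y_{c}
+\tfrac{1}{2}y_{a}^{T}y_{a},\quad
\kappa\triangleq\frac{\beta}{2\overline{\Gamma}}
+\frac{\eta_{c2}\underline{c}_{2}}{2}.
\]

\begin{lem}
\label{lem:energy}
Under Assumption~\ref{ass:PE}, every such signal $y$ satisfies
\begin{multline*}
\tfrac{d}{dt}E(y)\leq-\kappa\Vert y_{c}\Vert^{2}
-\eta_{a}\Vert y_{a}\Vert^{2}
+\eta_{a1}\Vert y_{c}\Vert\Vert y_{a}\Vert\\
+y_{c}^{T}\cL_{c}y+y_{a}^{T}\cL_{a}y.
\end{multline*}
\end{lem}
\begin{IEEEproof}
The matrix $M$ drops out of $y_{c}^{T}\cL_{c}y+y_{a}^{T}\cL_{a}y$,
because $y_{c}^{T}My_{a}=y_{a}^{T}M^{T}y_{c}$. Hence, using
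$\frac{d}{dt}\Gamma^{-1}=\Psi-\beta\Gamma^{-1}$,
\begin{multline*}
\tfrac{d}{dt}E(y)=
-y_{c}^{T}\bigl(S-\tfrac{1}{2}\Psi+\tfrac{\beta}{2}\Gamma^{-1}\bigr)y_{c}
-\eta_{a}\Vert y_{a}\Vert^{2}\\
+\eta_{a1}y_{a}^{T}y_{c}+y_{c}^{T}\cL_{c}y+y_{a}^{T}\cL_{a}y.
\end{multline*}
Since $\rho_{i}\geq1$,
$S=\sum\mu_{i}\rho_{i}\psi_{i}\psi_{i}^{T}\geq\Psi
\geq\eta_{c2}\underline{c}_{2}I_{L}$. By Lemma~\ref{lem:Gamma}, the
matrix in parentheses is at least $\kappa I_{L}$.
\end{IEEEproof}

\subsection{Gain Conditions and Ultimate Boundedness}

Let $W=W(x)$ and
$\tilde{W}=(\tilde{W}_{c},\tilde{W}_{a})\triangleq(W,W)-\hat{W}$, and
set $Z\triangleq(x,\tilde{W})$ and
$V_{L}\triangleq V^{*}(x)+E(\tilde{W})$. The gain conditions involve
the quantities
\begin{gather*}
\Delta_{i}\triangleq Q(x_{i})+W^{T}\nabla\sigma_{i}f(x_{i})
 -\tfrac{1}{4}W^{T}G_{\sigma i}W,\\
G_{W\sigma}\triangleq\nabla WG\nabla\sigma_{0}^{T},\qquad
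G_{V\sigma}\triangleq\nabla V^{*}G\nabla\sigma_{0}^{T},\\
\nabla\epsilon\triangleq\nabla V^{*}-W^{T}\nabla\sigma_{0},\qquad
G_{V\epsilon}\triangleq\nabla V^{*}G\nabla\epsilon^{T}.
\end{gather*}
Here $\Delta_{i}$ is the value of $\delta_{i}$ at
$\hat{W}_{c}=\hat{W}_{a}=W$, that is, the residual in
\cite[(17)]{KRD}.

Fix $\zeta>0$ such that the ball $\Vert x\Vert\leq\zeta$ lies in the
interior of $\chi$. A bar over a norm denotes its supremum over this
ball and, where applicable, over $t$ and the suppressed index
$i=0,\dots,N$. Let
\begin{align*}
h_{c}&\triangleq\bd{\nabla Wf}/\underline{\Gamma}
 +\tfrac{1}{2}\bd{\Gamma^{-1}G_{W\sigma}W}+\gamma\bd{\Delta},\\
b_{c}&\triangleq\tfrac{1}{2}\bd{G_{W\sigma}}/\underline{\Gamma}
 +\tfrac{\gamma}{4}\bd{W^{T}G_{\sigma}},\\
h_{a}&\triangleq\bd{\nabla Wf}+\tfrac{1}{2}\bd{G_{W\sigma}W}
 +\eta_{a2}\bd{W}+\tfrac{\gamma}{4}\bd{G_{\sigma}}\,\bd{W}^{2},\\
b_{a}&\triangleq\tfrac{1}{2}\bd{G_{W\sigma}}
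 +\tfrac{\gamma}{4}\bd{G_{\sigma}}\,\bd{W},
\end{align*}
and, with $h\triangleq h_{a}+\frac{1}{2}\bd{G_{V\sigma}}$,
\[
\iota\triangleq\frac{3h_{c}^{2}}{4\kappa}+\frac{h^{2}}{\eta_{a}}
+\tfrac{1}{2}\bd{G_{V\epsilon}}.
\]
Then $\iota>0$, since either $\bd{W}>0$ or $\Delta_{0}=Q$ on the ball.
Let $\underline{v_{l}},\overline{v_{l}},v_{l}$ be any class
$\mathcal{K}$ functions such that, for all $t\in\cI$ and all $Z$ with
$x\in\chi$,
\begin{gather}
\underline{v_{l}}(\Vert Z\Vert)\leq V_{L}
 \leq\overline{v_{l}}(\Vert Z\Vert),
 \label{eq:sandwich}\\
v_{l}(\Vert Z\Vert)\leq\tfrac{1}{2}Q(x)
 +\tfrac{\kappa}{6}\Vert\tilde{W}_{c}\Vert^{2}
 +\tfrac{\eta_{a}}{8}\Vert\tilde{W}_{a}\Vert^{2}.
 \label{eq:vl}
\end{gather}
The gain conditions \cite[(22)]{KRD}, where $\kappa$ is written
$\eta_{c2}\underline{c}$, are
\begin{equation}
\begin{gathered}
(b_{c}+\eta_{a1})^{2}\leq\kappa\eta_{a}/3,\qquad b_{a}\leq\eta_{a}/4,\\
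v_{l}^{-1}(\iota)<\overline{v_{l}}^{-1}(\underline{v_{l}}(\zeta)).
\end{gathered}
\label{eq:gains}
\end{equation}

\begin{thm}
\label{thm:main}
Suppose that Assumption~\ref{ass:PE} and \eqref{eq:gains} hold, and
that $\Vert Z(0)\Vert\leq
\overline{v_{l}}^{-1}(\underline{v_{l}}(\zeta))$. Then the solution
generated by \eqref{eq:u}--\eqref{eq:Gamma} exists and satisfies
$\Vert Z(t)\Vert\leq\zeta$ for all $t\geq0$. Moreover, $x$,
$\tilde{W}_{c}$, and $\tilde{W}_{a}$ are ultimately bounded, with
\begin{equation}
\Vert Z(t)\Vert\leq\underline{v_{l}}^{-1}
\bigl(\overline{v_{l}}(v_{l}^{-1}(\iota))\bigr),\quad
\forall t\geq\underline{v_{l}}(\zeta)/\iota.
\label{eq:UB}
\end{equation}
\end{thm}
\begin{IEEEproof}
Consider a time at which $\Vert x\Vert\leq\zeta$, and write
$p=\Vert\tilde{W}_{c}\Vert$ and $q=\Vert\tilde{W}_{a}\Vert$. By
linearity and \eqref{eq:linear},
\begin{align*}
\cL_{c}\tilde{W}
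 &=\Gamma^{-1}\dot{W}+(S+M)W+\sum\mu_{i}\psi_{i}Q(x_{i})\\
 &=\Gamma^{-1}\dot{W}+\sum\mu_{i}\psi_{i}
 \bigl(\Delta_{i}+\tfrac{1}{4}W^{T}G_{\sigma i}\tilde{W}_{a}\bigr),\\
\cL_{a}\tilde{W}&=\dot{W}+\eta_{a2}W-M^{T}W.
\end{align*}
The chain rule gives
$\dot{W}=\nabla Wf-\frac{1}{2}G_{W\sigma}(W-\tilde{W}_{a})$, and
\eqref{eq:norm} gives
$\Vert M\Vert\leq\frac{\gamma}{4}\bd{G_{\sigma}}(\bd{W}+q)$. Hence, by
the triangle inequality,
\begin{equation}
\Vert\cL_{c}\tilde{W}\Vert\leq h_{c}+b_{c}q,\qquad
\Vert\cL_{a}\tilde{W}\Vert\leq h_{a}+b_{a}q.
\label{eq:forcing}
\end{equation}
For the state, \eqref{eq:HJB}, \eqref{eq:u}, and $G\geq0$ give
\begin{align*}
\dot{V}^{*}&\leq-Q+\tfrac{1}{2}\nabla V^{*}G
 \bigl(\nabla V^{*T}-\nabla\sigma_{0}^{T}\hat{W}_{a}\bigr)\\
 &=-Q+\tfrac{1}{2}G_{V\sigma}\tilde{W}_{a}+\tfrac{1}{2}G_{V\epsilon}.
\end{align*}
Adding Lemma~\ref{lem:energy} with $y=\tilde{W}$ and using
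\eqref{eq:forcing},
\begin{multline*}
\dot{V}_{L}\leq-Q-\bigl[\kappa p^{2}+(\eta_{a}-b_{a})q^{2}\bigr]
+\bigl[(b_{c}+\eta_{a1})pq\bigr]\\
+\bigl[h_{c}p+hq+\tfrac{1}{2}\bd{G_{V\epsilon}}\bigr].
\end{multline*}
Let $D=\kappa p^{2}/3+\eta_{a}q^{2}/4$. By \eqref{eq:gains} and the
inequality $2ab\leq a^{2}+b^{2}$, the first bracket is at least $3D$,
the second is at most $D$, and the third is at most $D+\iota$.
Therefore, by \eqref{eq:vl},
\begin{equation}
\dot{V}_{L}\leq\iota-Q-D\leq\iota-2v_{l}(\Vert Z\Vert).
\label{eq:Vdot}
\end{equation}

Let $\ell_{1}=\overline{v_{l}}(v_{l}^{-1}(\iota))$ and
$\ell_{2}=\underline{v_{l}}(\zeta)$, so that $\ell_{1}<\ell_{2}$ by
\eqref{eq:gains}. Whenever $\ell_{1}\leq V_{L}\leq\ell_{2}$,
\eqref{eq:sandwich} gives
$v_{l}^{-1}(\iota)\leq\Vert Z\Vert\leq\zeta$, and \eqref{eq:Vdot} gives
$\dot{V}_{L}\leq-\iota<0$. Thus $V_{L}$ starts at or below $\ell_{2}$,
cannot cross either level upward, and satisfies
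\[
V_{L}\leq\max\{\ell_{1},\,\ell_{2}-\iota t\},\quad\forall t\in\cI.
\]
In particular, $\Vert Z\Vert\leq\zeta$ on $\cI$. The weights and
$\Gamma$ are then bounded and $x$ stays in a compact subset of the
interior of $\chi$, so $\cI=[0,\infty)$. The last display and
\eqref{eq:sandwich} yield \eqref{eq:UB}.
\end{IEEEproof}

\begin{rem}
\label{rem:reading}
The preprint \cite{KRD} uses $G_{W\sigma}$, $G_{V\sigma}$, and
$G_{V\epsilon}$ without defining them. They are taken here to be the
products that arise in $\dot{W}$ and $\dot{V}^{*}$, and its $\sqrt{v}$
is read as $\sqrt{\nu}$. Its bounds on $\Delta$ and $G_{\sigma}$ are
multiplied by $\eta_{c1}+\eta_{c2}$, so they are understood to cover
the extrapolation points.

The initial ball and the radius in \eqref{eq:UB} are those supplied by
\cite[Theorem 4.18]{Khalil}, with which the proof in \cite{KRD} ends.
The ball is implicit in \cite{KRD}, and the radius is printed there
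with $\iota$ in place of $v_{l}^{-1}(\iota)$. The latter is a misprint:
a change of time unit multiplies $\iota$ and $v_{l}$ by the same factor
and leaves the orbits, $\underline{v_{l}}$, and $\overline{v_{l}}$
unchanged.
\end{rem}

\subsection{Arbitrary Initial Conditions}

The statement of \cite[Theorem 3]{KRD} mentions no initial set.
However, it imposes the excitation condition for all $t\geq0$, on
regressors that are defined only for $x\in\chi$. Read literally, it
therefore presupposes $\cI=[0,\infty)$. That version follows from
Lemma~\ref{lem:energy} with even less work, since the first condition
in \eqref{eq:gains} implies the gain condition below.

\begin{thm}
\label{thm:weights}
Suppose that Assumption~\ref{ass:PE} holds, that
$\eta_{a1}^{2}<4\kappa\eta_{a}$, and that the solution exists with
$x(t)\in\chi$ for all $t\geq0$. Then
$\limsup_{t\to\infty}\Vert Z(t)\Vert$ is bounded by a constant that
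does not depend on $Z(0)$.
\end{thm}
\begin{IEEEproof}
The form $\kappa p^{2}-\eta_{a1}pq+\eta_{a}q^{2}$ has least eigenvalue
$\lambda>0$. Let $C=\gamma\max_{\chi}Q$. Lemma~\ref{lem:energy} with
$y=\hat{W}$, together with \eqref{eq:linear}, gives
\[
\tfrac{d}{dt}E(\hat{W})\leq-\lambda\Vert\hat{W}\Vert^{2}
+C\Vert\hat{W}\Vert
\leq-\frac{\lambda}{2}\Vert\hat{W}\Vert^{2}+\frac{C^{2}}{2\lambda}.
\]
By Lemma~\ref{lem:Gamma},
$e_{1}\Vert y\Vert^{2}\leq2E(y)\leq e_{2}\Vert y\Vert^{2}$, where
$e_{1}=\min\{1,1/\overline{\Gamma}\}$ and
$e_{2}=\max\{1,1/\underline{\Gamma}\}$. Hence,
$\dot{E}\leq-(\lambda/e_{2})E+C^{2}/(2\lambda)$, and integration yields
$\limsup_{t\to\infty}\Vert\hat{W}\Vert
\leq\sqrt{e_{2}/e_{1}}\,C/\lambda$. Finally, $x$ and $W(x)$ are bounded
on $\chi$.
\end{IEEEproof}

Confinement of the state is a hypothesis in Theorem~\ref{thm:weights},
whereas it is a conclusion in Theorem~\ref{thm:main}.

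\section{Comparison}

The proof of Theorem~\ref{thm:main} shares with the earlier analyses
the function $V_{L}$, the bounds on $\Gamma$, completion of squares,
and a sublevel-set argument. The difference is in the central estimate.
In \cite{KWD,KRD,SOQVK}, the critic and the actor together contribute
an expression of the form
\begin{multline*}
(\psi_{i}^{T}\tilde{W}_{c})\,\tilde{W}_{a}^{T}G_{\sigma i}\tilde{W}_{a}\\
-\psi_{i}^{T}(W-\tilde{W}_{c})\,
\tilde{W}_{a}^{T}G_{\sigma i}(W-\tilde{W}_{a})
\end{multline*}
for each evaluation point. It has to be expanded and collected along
with the terms from $\dot{\Gamma}$, the residuals, and, for StaF
kernels, $\dot{W}$.

Here no term cubic in the errors is ever formed. The identity
$y_{c}^{T}My_{a}=y_{a}^{T}M^{T}y_{c}$ removes the coupling whatever $M$
is, and the ideal weights enter only as a forcing term that is affine
in $\tilde{W}_{a}$. This also explains the gain conditions of
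\cite{KRD}: the long expressions $h_{c},h_{a},b_{c},b_{a}$ are the
intercepts and slopes in \eqref{eq:forcing}. The HJB equation is used
once, at the current state. The bound on $\hat{W}$ in
Theorem~\ref{thm:weights} uses neither that equation nor the ideal
weights.

\section{Conclusion}

The actor and critic laws of \cite{KRD} form a forced linear system
along each solution, and their nonlinear coupling conserves energy. The
resulting inequality gives a short proof of local ultimate boundedness
under the original conditions. Given excitation and a weaker gain
condition, it also bounds the weights along every solution that remains
in the domain of the kernels. As in \cite{KRD}, excitation is a
hypothesis on the closed-loop signals. The design of extrapolation
trajectories that guarantee it is not addressed here.

\end{document}
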